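# Learning Bounded Latent Distances under Arbitrary Nonpositive Curvature: A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic network models assume both that the latent curvature is negative and that it is constant. We determine what can be learned when only its sign is assumed. The $n$ nodes occupy a set of bounded diameter in an unknown $d$-dimensional Hadamard manifold, with no lower curvature bound. Edges are independent, the link is smooth and strictly decreasing, and expected degrees are of order $D\to\infty$. We prove that the latent distances can be estimated uniformly consistently in mean square if and only if $d\le3$.

For $d=2$ the minimax risk is $D^{-1}$, up to logarithmic factors. For $d=3$ it is $D^{-4/5}$ up to powers of $\log D$ when $D\le\log^4n$, and in general its order lies between $D^{-4/5}$ and $D^{-4/7}\log^4n$. For $d\ge4$ it stays bounded away from zero, even in dense networks. For $d\ge5$, every metric with nonzero distances in a certain fixed interval embeds exactly in a negatively curved manifold. The main tools are a separator theorem and a comparison principle for geodesics in Hadamard 3-manifolds.

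## 1 Introduction

Latent distance models explain a network by placing its nodes in a metric space and making nearby nodes more likely to be linked (Hoff, Raftery and Handcock, 2002). The choice of space matters. Negative curvature produces the hierarchy and heterogeneity seen in many networks (Krioukov et al., 2010; Smith, Asta and Calder, 2019), and Lubold, Chandrasekhar and McCormick (2023) developed tests for the type of geometry.

Li, Xu and Zhu (2023) made the curvature $-K$ of a hyperbolic space a parameter to be learned. For dense networks, with $K$ in a compact interval, they bounded the mean squared error of the estimated distances by $O(n^{-1/2})$. They closed by proposing latent spaces whose curvature varies from place to place, and by asking how curvature interacts with dimension. Wilkins-Reeves and McCormick (2022) report non-constant curvature in co-authorship networks.

It is not clear, however, that any usable structure survives once constancy is dropped. Reconstruction results for general manifolds depend on quantitative regularity of the manifold (Fefferman et al., 2020; Huang, Jiradilok and Mossel, 2024). Without a lower curvature bound, a unit ball can contain arbitrarily many well-separated points, so a node may have no close neighbours to average over. We show that the sign of the curvature suffices in dimensions two and three, and in no higher dimension. There are three contributions.

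First, on the statistical side, we obtain the following bounds on the minimax mean squared error. They hold up to constants, for bounded diameter and a fixed smooth decreasing link. Here $D$ is the order of the expected degrees and $D_0=\min(D,\log^4n)$.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $2$ | $D^{-1}$ | $D^{-1}\log^3D$ |
| $3$ | $D^{-4/5}$ | $\min\{D_0^{-4/5}\log^7D_0,\ D^{-4/7}\log^4n\}$ |
| $\ge4$ | $1$ | $1$ |

For dense networks, the upper bounds in dimensions two and three are smaller than $n^{-1/2}$, although the curvature is now an arbitrary nonpositive function.

Second, on the geometric side, we prove a separator theorem for Hadamard 3-manifolds. Each of $n$ points can be assigned $O(\log^6n)$ filled triangles so that the geodesic between any two points meets a triangle assigned to both. A comparison principle then reduces distance functions to their values on the *sides* of these triangles. Those values are convex functions of one variable, which explains the exponent $4/5$ familiar from convex regression.

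Last, on the modeling side, we show that negative curvature loses its force in higher dimensions. Within a fixed interval, all distances between two groups of nodes can be prescribed freely in dimension four. In dimension five, all pairwise distances can.

Section 2 sets out the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses open questions. All proofs are in the Supplementary Materials that follow the references.

## 2 The Hadamard Network Latent Space Model

### 2.1 Preliminary on Nonpositive Curvature

A *Hadamard manifold* $(M,g)$ is a complete, simply connected, smooth Riemannian manifold of nonpositive sectional curvature. Write $|xy|$ for distance, $[x,y]$ for the geodesic segment, and $\varphi_x(y)=|xy|$. The following facts are standard (Ballmann, Gromov and Schroeder, 1985; Bridson and Haefliger, 1999).

**Property 2.1.**

(a) Each exponential map is a diffeomorphism. Geodesic segments are unique and depend continuously on their endpoints.

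(b) The distance between two constant-speed geodesics is convex in time. The distance to a closed convex set is convex, and projection onto such a set is 1-Lipschitz. Moreover $\operatorname{Hess}(\varphi_x^2/2)\ge g$.

(c) Geodesic triangles are at least as thin as Euclidean triangles with the same side lengths. In particular,
$$|xz|^2\ge|xy|^2+|yz|^2-2|xy||yz|\cos\angle_y(x,z).$$

We use two elementary consequences.

**Property 2.2.**

(a) If $[x,z]$ meets $[x',v]$, then $|x'z|-|xz|\le|x'v|-|xv|$.

(b) If $q$ is at distance at least $h$ from $[x,y]$, then $|xq|+|qy|\ge\sqrt{|xy|^2+4h^2}$.

For (a), apply the triangle inequality twice through the common point. For (b), pass to the Euclidean comparison triangle, and note that an ellipse with minor semi-axis $b$ lies within distance $b$ of its focal segment.

The *cone* from $p$ over a set $S$ is $p*S=\bigcup_{q\in S}[p,q]$. If $p,o,a,b$ lie in a ball of radius 2, Property 2.1(b) shows that $o*[a,b]$ and $p*(o*[a,b])$ are Lipschitz images of the unit square and the unit cube, with an absolute Lipschitz constant.

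### 2.2 Model Setup

Let $z_1,\dots,z_n$ be fixed points, possibly repeated, of an unknown $d$-dimensional Hadamard manifold, where $d\ge2$. We observe
$$A_{ij}\overset{\text{ind.}}{\sim}\operatorname{Bernoulli}(P_{ij}),\qquad P_{ij}=\rho\,\sigma(\Theta_{ij}),\qquad \Theta_{ij}=|z_iz_j|\qquad(i<j).$$
The link $\sigma$ and the sparsity factor $\rho\in(0,1]$ are known. Put $D=n\rho$. Taking $\rho=1$ and constant negative curvature gives the model of Li, Xu and Zhu (2023).

The diameter of the configuration is bounded by a constant, which we take as the unit of length. Let $\mathcal H_d$ be the set of all resulting $n\times n$ matrices $\Theta$, over all manifolds and all configurations of diameter at most 1. Taking a product with $\mathbb R$ shows that $\mathcal H_d\subset\mathcal H_{d+1}$.

### 2.3 Identifiability

The law of $A$ determines $\Theta$. It does not determine the manifold far from the nodes, so $\Theta$ is our target. With $\|T\|_n=\|T\|_F/n$, the minimax risk is
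$$\mathcal R_d=\inf_{\hat\Theta}\ \sup_{\Theta\in\mathcal H_d}\ \mathbb E\|\hat\Theta-\Theta\|_n^2 .$$

Counting parameters does not bound this risk. Segments between generic points of hyperbolic 3-space have disjoint interiors, so Lemma D.1 below shows that $\mathcal H_3$ contains an open subset of $\mathbb R^{\binom n2}$. What matters is the size of $\mathcal H_d$ at a given resolution.

## 3 Estimation Procedure

Given $\varepsilon>0$, let $\mathcal F\subset\mathcal H_d$ be a smallest $\varepsilon$-net for $\|\cdot\|_n$, and set
$$\hat\Theta\in\operatorname*{argmin}_{T\in\mathcal F}\ \sum_{i<j}\{A_{ij}-\rho\sigma(T_{ij})\}^2. \tag{1}$$
For $d=2$, take $\varepsilon$ to be a large constant times $\sqrt{\log D/D}$. For $d=3$, take $\varepsilon=D_0^{-2/5}$ or $\varepsilon=(D^{-1}\log^7n)^{2/7}$, according to which bound in Theorem 4.5 is smaller.

Least squares is a standard route to minimax bounds for networks (Gao, Lu and Zhou, 2015). The work here lies in showing that $\mathcal F$ is small. The estimator uses no curvature bound, but we do not claim that it is computationally efficient.

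## 4 Theoretical Analysis

We first describe which distance matrices occur in each dimension, and then derive the risk bounds. The statistical results use two assumptions.

I. The matrix $\Theta$ belongs to $\mathcal H_d$, and $2\le D\le n$.

II. The link $\sigma:[0,1]\to(0,1]$ is continuously differentiable, with $\sigma'<0$ on $[0,1]$.

No distribution or minimum separation is imposed on the positions. The positive constants $c,C$ may change from line to line. They are absolute in geometric statements and depend only on $\sigma$ in statistical ones.

### 4.1 Embedding Capacity in Dimensions Two and Three

Fix a point $o$ of a Hadamard 3-manifold $M$. For a pair of points $f=\{a,b\}$, define a filled triangle and its boundary by
$$W_f=o*[a,b],\qquad\Gamma_f=[o,a]\cup[a,b]\cup[b,o].$$
Say that $f$ *catches* the pair $\{u,v\}$ if, for every $p\in M$,
$$[u,v]\text{ meets }p*\Gamma_f,\quad\text{or one of }u,v\text{ lies in }p*W_f. \tag{2}$$
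Taking $p=o$ shows that $[u,v]$ then meets $W_f$.

**Theorem 4.1 (Separator theorem).** *Let $G$ be a graph whose $N\ge2$ vertices are placed at points of $M$, with repetitions allowed. Each vertex $v$ can be given a list $\mathcal L(v)$ of at most $C\log^6N$ edges so that every edge $\{u,v\}$ is caught by a member of $\mathcal L(u)\cap\mathcal L(v)$.*

The freedom to choose $p$ in (2) gives the comparison principle behind the next result.

**Theorem 4.2 (Distance profiles).** *Let $X,Y$ be finite nonempty subsets of a Hadamard 3-manifold with $\operatorname{diam}(X\cup Y)\le1$, and let $0<\varepsilon\le1$. Suppose that for all distinct $x,x'\in X$, some $y\in Y$ satisfies $|\varphi_x(y)-\varphi_{x'}(y)|\ge\varepsilon$. Then*
$$\log|X|\le C\varepsilon^{-1/2}\log^7(e|Y|/\varepsilon).$$

Let $\mathcal N_d(\varepsilon)$ be the size of a smallest $\varepsilon$-net of $\mathcal H_d$ for $\|\cdot\|_n$.

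**Theorem 4.3 (Covering numbers).** *Let $n\ge2$, $0<\varepsilon\le1$ and $L=\log(e/\varepsilon)$.*

*(i) If $\varepsilon\ge n^{-1/2}$, then $\log\mathcal N_2(C\varepsilon\sqrt L)\le CnL^3$.*

*(ii) With $J=\exp(C\varepsilon^{-1/2}L^7)$, we have $\log\mathcal N_3(\varepsilon)\le n\log J+CJ^2L$.*

*(iii) We have $\log\mathcal N_3(\varepsilon)\le Cn\varepsilon^{-3/2}\log^7n$. This bound also holds for the entrywise maximum norm.*

*Remark 4.1.* Jørgensen and Lang (2020) used the planarity of horospheres to show that Hadamard 3-manifolds have Nagata dimension three; see also Papasoglu and Swenson (2026). We also reduce to two dimensions, by radial projection, but we need to control individual distances up to a small additive error. Reading linking from the crossings of a projection is classical (Conway and Gordon, 1983), as is encoding distances through separators (Gavoille et al., 2004). The VC argument for part (i) is in the spirit of Chepoi, Estellon and Vaxès (2007) for planar graphs.

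### 4.2 Embedding Capacity in Higher Dimensions

**Theorem 4.4 (Freely prescribed distances).** *In each statement, $0<a<b\le1$ are absolute constants. The manifold is a $d$-dimensional Hadamard manifold of curvature at most $-1/2$, and the points have diameter at most 1.*

*(i) Let $d\ge4$. Every rectangular matrix with entries in $[a,b]$ equals $(|x_iy_j|)$ for some manifold and points $x_i,y_j$. The distances among the $x_i$, and those among the $y_j$, depend only on the size of the matrix.*

*(ii) Let $d\ge5$. Every symmetric matrix with zero diagonal and all other entries in $[a,b]$ equals $(|z_iz_j|)$ for some manifold and points $z_i$.*

*Remark 4.2.* By (ii), every independent-edge network with probabilities in $[\rho\sigma(b),\rho\sigma(a)]$ is a negatively curved model of dimension five. Within that range, the model cannot be falsified. The singular prototypes of our constructions are Euclidean cones over metric graphs of girth at least $2\pi$, which are well known to be CAT(0) (Bridson and Haefliger, 1999). Theorem 4.4 gives exact realizations in smooth manifolds of fixed dimension.

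### 4.3 Consistency Results

**Theorem 4.5 (Minimax risk).** *Suppose Assumptions I and II hold and $n$ exceeds an absolute constant. Put $D_0=\min(D,\log^4n)$. Then*
$$cD^{-1}\le\mathcal R_2\le CD^{-1}\log^3D,$$
$$cD^{-4/5}\le\mathcal R_3\le C\min\{D_0^{-4/5}\log^7D_0,\ D^{-4/7}\log^4n\},$$
$$\mathcal R_d\ge c\qquad(d\ge4).$$
*The estimator (1) attains the upper bounds. In particular, along any sequence with $D\to\infty$, we have $\mathcal R_d\to0$ if and only if $d\le3$.*

*Remark 4.3.* The lower bound for $d=2$ uses only planes of constant negative curvature. Thus, in two dimensions, allowing an arbitrary nonpositive curvature function costs at most a logarithmic factor over allowing an arbitrary negative constant.

*Remark 4.4.* The $n^{-1/2}$ bound of Li, Xu and Zhu (2023, Theorem 4.2) concerns maximum likelihood under constant curvature in any fixed dimension. Its constant grows exponentially with $\sqrt K$ times the diameter. For $\rho=1$, Theorem 4.5 gives $n^{-1}\log^3n$ in dimension two and $n^{-4/7}\log^4n$ in dimension three, with constants free of the curvature.

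## 5 Discussion

Nonpositive curvature acts as a shape constraint on a network, and its strength depends sharply on the dimension. In dimension two it gives a nearly parametric rate. In dimension three, for sparse networks, it is as hard as one convex regression per node, up to logarithms. From dimension four onward, a variable-curvature model needs further assumptions before it can be estimated uniformly well.

Three questions remain open. We have not determined the exponent for $d=3$ when $D$ is a power of $n$; it lies between $4/7$ and $4/5$. We do not know whether the rates can be attained in polynomial time. Finally, we do not know whether Theorem 4.4(ii) holds in dimension four.

---

# Supplementary Materials

We use three published bounds.

**(PT)** (Pach and Tóth, 2005; in this form, Ruiz-Vargas, Suk and Tóth, 2014, Theorem 2.2.) Suppose a graph on $N$ vertices has a plane drawing in which at most $\kappa$ pairs of vertex-disjoint edges cross an odd number of times. Then its vertices split into two parts, each of size at most $2N/3$, joined by at most $C\log N\,(\kappa+\sum_v\deg(v)^2)^{1/2}$ edges.

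**(B)** (Bronshtein, 1976.) For $0<\varepsilon\le1$, the convex 4-Lipschitz functions $[0,1]\to[0,4]$ have a uniform $\varepsilon$-net of size at most $\exp(C\varepsilon^{-1/2})$.

**(H)** (Haussler, 1995.) A family of events of VC dimension at most 2, whose pairwise symmetric differences have probability at least $r\in(0,1]$, has at most $Cr^{-2}$ members.

## A Proof of Theorem 4.1

**Step 1: a drawing.** Identify $M$ with $\mathbb R^3$ through $\exp_o$, so that geodesics from $o$ are straight rays. Fix $\eta>0$. Move the vertices by at most $\eta$, and replace each geodesic edge $e$ by a polygonal arc $\tilde e$ that is uniformly within $\eta$ of it.

Choose these arcs in general position. They then avoid $o$ and are disjoint except at common vertices. Their radial projections to $S^2$ have finitely many crossings, all transversal double points away from corners. Self-crossings of a projected edge can be removed locally without changing its crossings with other edges, so (PT) applies to the projection.

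Let $\tilde W_f=o*\tilde f$, a singular polyhedral disc with boundary $\tilde\Gamma_f$. For vertex-disjoint edges $e,f$, a crossing of the projections corresponds to a ray from $o$ meeting both arcs. If the ray meets $\tilde e$ first, then $\tilde e$ crosses $\tilde W_f$ transversally there. Every intersection of $\tilde e$ with $\tilde W_f$ arises in this way.

Write $f\to e$ if the edges share a vertex, including the case $f=e$, or if they are vertex-disjoint and $\tilde e$ crosses $\tilde W_f$ an odd number of times. If the projections of two vertex-disjoint edges cross oddly, then $f\to e$ or $e\to f$. Hence every subgraph satisfies
$$\kappa+\sum_v\deg(v)^2\le2\,\#\{(f,e):f\to e\}. \tag{3}$$

**Step 2: the lists.** Put $\delta=c/\log^2N$. Starting with all vertices and edges, process a vertex set $U$ and its current edges as follows.

1. Suppose there are $m>0$ current edges, and one of them, $f$, satisfies $f\to e$ for at least $\delta^2m$ current edges $e$. Add $f$ to the list of every vertex in $U$ and delete those edges $e$. Repeat for as long as possible.
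2. If $m>0$ edges remain, then (3) and (PT) split $U$ into parts of size at most $2|U|/3$, joined by at most $C\delta m\log N$ edges. Postpone those edges and process the two parts.

The recursion has depth $O(\log N)$, and the subgraphs at one depth are edge-disjoint. If $c$ is small, at most half of all edges are therefore postponed.

Along the chain of sets containing a given vertex, the number of current edges never increases. Each addition to that vertex's list multiplies this number by at most $1-\delta^2$. So the vertex receives $O(\delta^{-2}\log N)=O(\log^5N)$ edges.

Repeat the whole procedure on the postponed edges. After $O(\log N)$ rounds none remain. All lists then have length $O(\log^6N)$, and every edge $e=\{u,v\}$ has some $f\in\mathcal L(u)\cap\mathcal L(v)$ with $f\to e$.

**Step 3: verification of (2).** Let $f\to e$. A shared vertex lies on $\Gamma_f$, which gives (2) at once. Otherwise fix $p\in M$.

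Geodesic coning from $p$ extends the parametrization of $\tilde W_f$ to a continuous map of a 3-ball, with image $p*\tilde W_f$. Its boundary is a singular sphere made of $\tilde W_f$ and $p*\tilde\Gamma_f$. This sphere has winding number zero about every point outside $p*\tilde W_f$.

Suppose $\tilde e$ misses $p*\tilde\Gamma_f$. Along $\tilde e$, the winding number then changes by $\pm1$ at each crossing of $\tilde W_f$ and nowhere else. The number of crossings is odd. Hence one endpoint has nonzero winding number and lies in $p*\tilde W_f$. This is (2) for the perturbed objects.

Finally, let $\eta\to0$ along a sequence on which the lists and the relation $\to$ are constant. This is possible because there are finitely many choices for them. For each $p$, the compact sets involved converge in Hausdorff distance, so (2) passes to the limit. ∎

## B Proof of Theorem 4.2

Fix $o\in Y$, and let $B$ be the closed ball of radius 2 about $o$. The set $X\cup Y$ lies in its interior.

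**Step 1: moving the test points to $\partial B$.** For each $y\in Y$, take a $\sqrt\varepsilon$-net of directions in $T_yM$, of size at most $C/\varepsilon$. Follow the geodesic in each direction until it reaches $\partial B$. Let $Z$ be the set of endpoints, so that $|Z|\le C|Y|/\varepsilon$.

Suppose $|x'y|-|xy|\ge\varepsilon$. Choose $z\in Z$ with $\angle_y(x',z)\ge\pi-\sqrt\varepsilon$. Property 2.1(c) gives
$$|x'z|\ge|yz|+|x'y|\cos\sqrt\varepsilon\ge|yz|+|x'y|-\varepsilon/2.$$
Also $|xz|\le|xy|+|yz|$. Thus any two distinct points of $X$ can be named $x,x'$ so that
$$|x'z|-|xz|\ge\varepsilon/2\quad\text{for some }z\in Z. \tag{4}$$

**Step 2: a small common supply of triangles.** Draw $x_0,\dots,x_m$ independently and uniformly from $X$. Apply Theorem 4.1 to the complete bipartite graph between these $m+1$ vertices and $Z$. The lists have length at most $s=C\log^6(m+1+|Z|)$. Take $m=C'|Z|^2$, with the integer $C'$ large enough that $s|Z|\le m/2$.

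Call an index $i$ *good* if all pairs $\{x_i,z\}$, $z\in Z$, are caught by a list of at most $s$ pairs of the form $\{x_j,z'\}$, with $j\ne i$ and $z'\in Z$. The lists of the vertices in $Z$ involve at most $s|Z|$ sample indices, and every other index is good. By exchangeability, index $0$ is good with probability at least $1/2$.

We can therefore fix $x_1,\dots,x_m$ and a set $X'\subset X$, with $|X'|\ge|X|/2$, that have the following property. Every $x\in X'$ has a list of at most $s$ pairs from $\{x_1,\dots,x_m\}\times Z$ that catches all pairs $\{x,z\}$, $z\in Z$.

**Step 3: types.** The *type* of $x\in X'$ consists of its list and, for each $f$ in the list, an $\varepsilon/5$-approximation of $\varphi_x$ on each of the three sides of $\Gamma_f$. These restrictions are convex, so we may take the approximations from the net in (B). The logarithm of the number of types is at most
$$Cs\{\varepsilon^{-1/2}+\log(m|Z|)\}\le C\varepsilon^{-1/2}\log^7(e|Y|/\varepsilon). \tag{5}$$

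**Step 4: few points share a type.** Let $x\ne x'$ have the same type, and name them so that (4) holds. Let $f$ in their common list catch $\{x,z\}$. We apply (2) with $p=x'$.

If $[x,z]$ met $[x',v]$ for some $v\in\Gamma_f$, then Property 2.2(a) would give
$$\varepsilon/2\le|x'z|-|xz|\le|x'v|-|xv|\le2\varepsilon/5,$$
which is false. So $[x,z]$ misses $x'*\Gamma_f$, and in particular $z\notin\Gamma_f$.

By convexity of $\varphi_o$, the set $x'*W_f$ meets $\partial B$ only at the endpoint of $f$ that belongs to $Z$. That endpoint is on $\Gamma_f$, so $z\notin x'*W_f$. The only possibility left in (2) is
$$x\in x'*W_f.$$

The points of $X$ are $\varepsilon$-separated in $M$, and $x'*W_f$ is a $C$-Lipschitz image of a cube. For fixed $x'$, the at most $s$ such cones therefore contain at most $Cs\varepsilon^{-3}$ points of $X$. If $t$ points share a type, counting pairs gives $\binom t2\le Cts\varepsilon^{-3}$. Hence $t\le Cs\varepsilon^{-3}$, and the theorem follows from (5). ∎

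## C Proof of Theorem 4.3

It suffices to construct covers with arbitrary centres. Moving the centres into $\mathcal H_d$ at most doubles the radius.

### C.1 Part (i)

Perturb the points by an arbitrarily small amount so that they are distinct. Choose $o$ within distance 2 of all of them, and on no complete geodesic through two of them.

Rotate a complete geodesic $\gamma$ about $o=\gamma(0)$. Points change sides one at a time, and a half-turn exchanges the sides. So any subset can be split into halves, with sizes differing by at most one, by such a geodesic that avoids the points. For $x,y$ on opposite sides, convexity of balls gives
$$|xy|=\min_{|t|\le2}\{F_x(t)+F_y(t)\},\qquad F_x(t)=|x\gamma(t)|, \tag{6}$$
where $\gamma$ has unit speed.

**Claim.** *For $m\ge1$ points on one side of $\gamma$ and $\varepsilon\le\delta\le1$, the functions $F_x$ can be encoded to uniform accuracy $C\delta$ with $C(mL+\sqrt m\,L^2/\delta)$ bits.*

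The derivative $\dot F_x(t)$ is minus the cosine of the angle at $\gamma(t)$ between $\dot\gamma(t)$ and the direction of $x$. For distinct $x,y$ on the same side, $\dot F_x(t)=\dot F_y(t)$ therefore forces $\gamma(t)$ onto the complete geodesic through $x$ and $y$. This happens for at most one $t$.

Consider the sets
$$S_x=\{(t,u)\in[-2,2]\times[-1,1]:u<\dot F_x(t)\}.$$
Two points with the same $t$ cannot be shattered. On three points with increasing $t$, the patterns in–out–in and out–in–out cannot both occur, since they would give two zeros of $\dot F_x-\dot F_y$. So the VC dimension is at most 2. The area of $S_x\triangle S_y$ is $\|\dot F_x-\dot F_y\|_1$.

By (H), the $m$ points have nets $V_l$ of radius $8\cdot2^{-l}$ for this distance, with
$$|V_l|\le\min(m,C4^l),\qquad l=0,\dots,l_*=\lceil\log_2(1/\delta)\rceil.$$
Normalize each function by subtracting its value at $-2$. Give each member of $V_l$ a nearest parent in $V_{l-1}$, and use the zero function as parent when $l=0$. The difference between a function and its parent is 2-Lipschitz, with total variation at most $C2^{-l}$.

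Encode this difference by the successive times at which it has moved by $\delta/L$, rounded to a grid of spacing $\delta/L$, together with the signs of the moves. This gives accuracy $C\delta/L$ with $C2^{-l}L^2/\delta$ bits, including the name of the parent. The errors along a chain of ancestors sum to at most $C\delta$, and
$$\sum_l\min(m,C4^l)\,2^{-l}\le C\sqrt m.$$
Each point finally records its nearest member of $V_{l_*}$ and the value $F_x(-2)$ to accuracy $\delta$, using $CL$ bits. This proves the claim.

Now halve the $n$ points recursively, at all levels $b\ge0$ with $2^b<\varepsilon^{-2}$. Since $\varepsilon^{-2}\le n$, the $2^b$ groups at level $b$ have size at most $2n2^{-b}$. Apply the claim to both halves of each group with $\delta_b=\varepsilon2^{b/2}$, and decode by (6).

The pairs split at level $b$ form a fraction at most $2^{1-b}$ of the entries. They contribute at most $C\varepsilon^2$ to the squared error. Pairs that are never split form a fraction at most $2\varepsilon^2$, and we decode them as zero. There are at most $CL$ levels, so the total squared error is at most $C\varepsilon^2L$.

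Each level costs at most $C(nL+\sqrt n\,L^2/\varepsilon)\le CnL^2$ bits. The total is $CnL^3$. ∎

### C.2 Part (ii)

Take a maximal set of rows of $\Theta$ that are $\varepsilon$-separated in root mean square. Let its size be $J_0$, and suppose $J_0\ge2$. Entries lie in $[0,1]$, so any two of these rows differ by at least $\varepsilon/2$ in a fraction at least $\varepsilon^2/2$ of the columns.

Sample $\lceil4\varepsilon^{-2}\log J_0\rceil$ columns independently. By a union bound, with positive probability every pair of chosen rows differs by at least $\varepsilon/2$ in some sampled column. Theorem 4.2 gives
$$\log J_0\le C\varepsilon^{-1/2}\log^7(C\varepsilon^{-3}\log J_0).$$
Hence $\log J_0\le C\varepsilon^{-1/2}L^7$, which also holds if $J_0=1$.

Group the nodes by their nearest chosen row, and let $\Pi$ be the orthogonal projection that averages within groups. Then $\|\Theta-\Pi\Theta\|_n\le\varepsilon$. By symmetry of $\Theta$,
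$$\|\Theta-\Pi\Theta\Pi\|_n\le2\varepsilon.$$
The matrix $\Pi\Theta\Pi$ is constant on $J_0^2$ blocks. Round its values to multiples of $\varepsilon$, count partitions and values, and rescale $\varepsilon$ by a constant. ∎

### C.3 Part (iii)

Apply Theorem 4.1 to the complete graph on the $n$ nodes, with $o=z_1$. For $f=\{a,b\}$, let $W_f(s,t)$ be the point at fraction $s$ of the way from $o$ to the point at fraction $t$ along $[a,b]$. This map is 1-Lipschitz in each variable.

For each $f\in\mathcal L(u)$, node $u$ records the name of $f$. For each $t$ in an $\varepsilon$-grid, it also records an $\varepsilon$-approximation $F_{u,f}(\cdot,t)$ of the convex function $s\mapsto|uW_f(s,t)|$. By (B), each node uses at most $C(\varepsilon^{-3/2}+\log n)\log^6n$ bits.

The segment $[u,v]$ meets $W_f$ for some $f\in\mathcal L(u)\cap\mathcal L(v)$. Together with the triangle inequality, this shows that
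$$\min_{f\in\mathcal L(u)\cap\mathcal L(v)}\ \min_{s,t}\ \{F_{u,f}(s,t)+F_{v,f}(s,t)\}$$
lies between $|uv|-2\varepsilon$ and $|uv|+4\varepsilon$. The records thus determine every entry of $\Theta$ to within $4\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## D Proof of Theorem 4.4

### D.1 Two conformal constructions

For smooth $w>0$, the sectional curvature of $w^{-2}g$ on a tangent plane $S$ is
$$w^2\sec_g(S)+w\operatorname{tr}_S\operatorname{Hess}w-|\nabla w|^2. \tag{7}$$

For a pair of points $e$, write $\gamma_e$ for its geodesic segment and $|e|$ for its length.

**Lemma D.1 (Independent shortening).** *Let $V$ be a finite set of diameter at most 1 in a Hadamard manifold of curvature at most $-1$. Let $E$ be a set of pairs from $V$, and let $0<h\le\ell\le1$. Suppose each $e\in E$ has a subsegment $I_e\subset\gamma_e$ of length $2\ell$ at distance at least $3h$ from $\gamma_f$, for every other pair $f$ from $V$.*

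*Then there is an absolute constant $c_0>0$ with the following property. For any numbers $t_e\in[0,c_0\ell h^2]$, some Hadamard metric of curvature at most $-1/2$ gives each $e\in E$ the length $|e|-t_e$ and leaves all other distances in $V$ unchanged.*

*Proof.* Let $m_e$ be the midpoint of $I_e$, and let $\bar\gamma_e$ be the complete geodesic extending it. The function
$$Q_e=h^{-2}\operatorname{dist}(\cdot,\bar\gamma_e)^2+\ell^{-2}\varphi_{m_e}^2$$
is smooth and convex. The set $T_e=\{Q_e\le1\}$ lies within distance $h$ of $I_e$, because projection onto $\bar\gamma_e$ is 1-Lipschitz. So these sets are disjoint. On $T_e$ we have $|\nabla Q_e|\le4/h$.

Fix a smooth nonincreasing function $\chi$, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. For $s_e\in[0,1]$ and a small absolute constant $\lambda\in(0,1)$, put
$$w=1+\lambda h^2\sum_{e\in E}s_e\chi(Q_e).$$
Since $\chi'\le0$ and $Q_e$ is convex, $\operatorname{Hess}w\le C\lambda g$. This step needs no lower curvature bound. By (7), the complete metric $w^{-2}g$ has curvature at most $-w^2+2C\lambda w\le-1/2$.

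The new length of any path lies between $(1+\lambda h^2)^{-1}$ and 1 times its old length. Consider a path that joins a pair $f$ and leaves the $h$-neighbourhood of $\gamma_f$. By Property 2.2(b), its old length is at least
$$\sqrt{|f|^2+4h^2}\ge|f|\sqrt{1+4h^2}>|f|(1+\lambda h^2).$$
It is therefore not minimizing in the new metric.

That neighbourhood meets no $T_e$ with $e\ne f$. So the distance is unchanged if $f\notin E$. If $f\in E$, the distance is a continuous function of $s_f$ alone. It equals $|f|$ at $s_f=0$. At $s_f=1$ it is at most $|f|-\lambda\ell h^2/2$, since $\chi(Q_f)=1$ on a part of $\gamma_f$ of length $\ell$. Apply the intermediate value theorem to each $s_f$, with $c_0=\lambda/2$. ∎

The second construction supplies the starting manifolds. Given a Hadamard manifold $X$ and $o\in X$, let $\mathbb B(X,o)$ be the open unit ball about $o$ with the metric $w^{-2}g$, where $w=(1-\varphi_o^2)/2$. It has the following properties.

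- It is complete and simply connected, and its distances dominate those of $X$.
- By (7) and Property 2.1(b), its curvature is at most $-2w-\varphi_o^2=-1$.
- Complete totally geodesic submanifolds through $o$ remain totally geodesic, and hence convex, because $\nabla w$ is tangent to them.
- In particular, each flat plane through $o$ becomes a Poincaré disc.

Write $X_\Lambda$ for $X$ with all distances divided by $\Lambda$. We place points within $X_\Lambda$-distance $r=1/10$ of $o$, so their diameter in $\mathbb B(X_\Lambda,o)$ is less than 1. The parameter $\Lambda$ is chosen last, after the number of points.

We use one fact from hyperbolic trigonometry.

**(R)** Fix $c>0$ and finitely many distinct rays from a point of $\mathbb H^2$. For large $\Lambda$, any point of $\mathbb H^2_\Lambda$ at distance at least $c$ along one ray is at distance at least $c/2$ from all the other rays.

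### D.2 Part (i)

Take $X=\mathbb H^2\times\mathbb H^2$ and $o=(o_1,o_2)$. For $d>4$, add a factor $\mathbb R^{d-4}$, which does not affect the geodesics used below. Choose distinct rays $\alpha_i$ from $o_1$ and $\beta_j$ from $o_2$, with unit speed in $X_\Lambda$. Put
$$x_i=(\alpha_i(r),o_2),\qquad y_j=(o_1,\beta_j(r)).$$

In $\mathbb B(X_\Lambda,o)$, the segment $[x_i,y_j]$ lies in the quadrant $\alpha_i\times\beta_j$. In the coordinates of that quadrant, it is the same Poincaré arc for all $i,j,\Lambda$. Choose a central subsegment $I_{ij}$ of fixed length on which both coordinates exceed an absolute constant.

Segments between two $x$'s lie in $\mathbb H^2\times\{o_2\}$, and segments between two $y$'s lie in $\{o_1\}\times\mathbb H^2$. All remaining segments lie in other quadrants. By (R), for large $\Lambda$, each $I_{ij}$ is at least an absolute constant away from all of these. Lemma D.1 applies with absolute constants $h$ and $\ell$. ∎

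### D.3 Part (ii)

Take the five-dimensional symmetric space $X=\mathrm{SL}_3(\mathbb R)/\mathrm{SO}(3)$. A Euclidean factor again handles larger $d$. We use the following standard facts (Ballmann, Gromov and Schroeder, 1985; Bridson and Haefliger, 1999, Chapters II.9–II.10).

- The Tits boundary of $X$ is the point–line incidence graph of the real projective plane, with edges of length $\pi/3$.
- Any two boundary points lie on the boundary of a flat plane.
- If unit-speed rays $\alpha,\beta$ have endpoints at Tits distance $\theta$, then
$$\lim_{\Lambda\to\infty}\frac{|\alpha(\Lambda s)\,\beta(\Lambda t)|}{\Lambda}=\sqrt{s^2+t^2-2st\cos\min(\theta,\pi)}. \tag{8}$$

Choose projective points $\xi_1,\dots,\xi_n$ with no three collinear. The Tits arc $\Xi_{ij}$ from $\xi_i$ to $\xi_j$ has length $2\pi/3$. Its midpoint is the line through these two points, and this line lies on no other such arc. Points within $\pi/6$ of the midpoint are therefore at Tits distance at least $\pi/6$ from all the other arcs.

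Choose a flat plane whose boundary contains $\Xi_{ij}$, and a point $o_{ij}$ in it. Let $z_i$ be the point at $X_\Lambda$-distance $r$ from $o$ towards $\xi_i$. In $\mathbb B(X_\Lambda,o_{ij})$, let $\gamma'_{ij}$ be the geodesic joining the two points at $X_\Lambda$-distance $r$ from $o_{ij}$ towards $\xi_i$ and $\xi_j$. This is a fixed Poincaré arc in a sector of angle $2\pi/3$. Its length $a_0$ and its distance from the apex are positive absolute constants.

As $\Lambda\to\infty$, the $X_\Lambda$-distance from $o_{ij}$ to $o$ tends to zero. Distances between asymptotic rays do not increase, so the endpoints of $\gamma'_{ij}$ approach $z_i$ and $z_j$. The two conformal metrics agree up to a factor $1+o(1)$ on the ball of radius $1/2$ about $o$, which contains all the geodesics concerned.

It follows that $|z_iz_j|\to a_0$ in $\mathbb B(X_\Lambda,o)$, and that $\gamma'_{ij}$ is nearly minimizing there. By Property 2.2(b), the arclength parametrizations of $\gamma'_{ij}$ and $[z_i,z_j]$ are uniformly $o(1)$-close.

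The convergence in (8) is uniform on bounded parts of our finitely many sectors, because their parametrizations are isometric. Hence a fixed central part of $\gamma'_{ij}$ stays at distance at least $c-o(1)$ from every other $\gamma'_{kl}$. For large $\Lambda$, Lemma D.1 therefore applies to all pairs, with absolute constants $h$ and $\ell$.

Put $\tau=c_0\ell h^2$, and enlarge $\Lambda$ until every $|z_iz_j|$ is within $\tau/3$ of $a_0$. All choices of distances in $[a_0-2\tau/3,\ a_0-\tau/3]$ are then attained. ∎

## E Proof of Theorem 4.5

### E.1 Upper bounds

Here unsubscripted norms and inner products run over $i<j$. Choose $T_0\in\mathcal F$ within $\varepsilon$ of $\Theta$. Put $Q_0=\rho\sigma(T_0)$ and $\hat Q=\rho\sigma(\hat\Theta)$. By (1),
$$\|\hat Q-P\|^2\le\|Q_0-P\|^2+2\langle A-P,\hat Q-Q_0\rangle.$$

For fixed $Q=\rho\sigma(T)$, the sum $\langle A-P,Q-Q_0\rangle$ has variance at most $\rho\|Q-Q_0\|^2$, and its terms are bounded by $\rho$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, every $T\in\mathcal F$ satisfies
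$$2\langle A-P,Q-Q_0\rangle\le\tfrac14\|Q-Q_0\|^2+C\rho(t+\log|\mathcal F|).$$
On this event, $\|\hat Q-P\|^2\le3\|Q_0-P\|^2+C\rho(t+\log|\mathcal F|)$. Integrating the tail and using Assumption II gives
$$\mathbb E\|\hat\Theta-\Theta\|_n^2\le C\Big\{\varepsilon^2+\frac{1+\log\mathcal N_d(\varepsilon)}{nD}\Big\}. \tag{9}$$

The three upper bounds now follow.

- For $d=2$, apply Theorem 4.3(i) at $D^{-1/2}$. The net has squared radius $CD^{-1}\log D$ and log-size $Cn\log^3D$.
- For $d=3$, take $\varepsilon=D_0^{-2/5}$ in Theorem 4.3(ii). Then $\log J\le CD_0^{1/5}\log^7D_0=o(\log n)$, so $J^2L\le n$ for large $n$. Since $D\ge D_0$, the right side of (9) is at most $CD_0^{-4/5}\log^7D_0$.
- For $d=3$, take instead $\varepsilon=(D^{-1}\log^7n)^{2/7}$ in Theorem 4.3(iii). This gives $CD^{-4/7}\log^4n$. If $\varepsilon>1$, that bound is trivial.

### E.2 Lower bounds

We use Assouad's argument. Consider a family in $\mathcal H_d$ indexed by $N_*$ bits. Suppose each bit alone determines its own set of $q$ entries above the diagonal, and changes each of them by $\Delta$. Suppose also that flipping any one bit changes the law of $A$ by Kullback–Leibler divergence at most 1.

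By Pinsker's inequality, every procedure then misidentifies each bit with probability at least $c$ under the uniform prior. Decoding each bit from the nearer of its two candidate sets of entries gives
$$\mathcal R_d\ge cN_*q\Delta^2/n^2. \tag{10}$$
In the families below, all distances that vary are bounded away from zero. By Assumption II, changing one of them by at most $\Delta$ contributes at most $C\rho\Delta^2$ to the divergence. Put $m=\lfloor n/2\rfloor$.

**Dimension two.** In $\mathbb H^2_\Lambda$, place $n-m$ nodes at $o$. Place the others on distinct rays at distances $1/4+s_i\Delta$ from $o$, where $s_i\in\{0,1\}$ and $\Delta=cD^{-1/2}$. For large $\Lambda$, (R) keeps all varying distances bounded below.

Flipping $s_i$ changes only distances from node $i$, each by at most $\Delta$. The divergence is at most $CD\Delta^2\le1$. The bit alone determines the $q=n-m$ distances to the central nodes. Thus (10) gives $\mathcal R_2\ge c/D$.

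**Dimension three.** Let $k=\lceil D^{1/5}\rceil$ and $X=\mathbb H^2\times\mathbb R$, with $o=(o_1,0)$. Choose $m$ distinct rays $\alpha_i$ from $o_1$. In the coordinates of $X_\Lambda$, put
$$x_i=(\alpha_i(r),0),\qquad y_j=\big(o_1,\ r(1+j/k)/2\big),\qquad 1\le j\le k.$$
Place one node at each $x_i$, place $q=\lfloor n/(2k)\rfloor$ nodes at each $y_j$, and place the remaining nodes at $o$.

In $\mathbb B(X_\Lambda,o)$, the segment $[x_i,y_j]$ is a Poincaré arc in the half-plane $\alpha_i\times\mathbb R$. Its coordinates do not depend on $i$ or $\Lambda$. For fixed $i$, the $k$ arcs leave $x_i$ at angles differing by at least $c/k$. They therefore have central subsegments of a fixed length, at distance at least $c$ from both coordinate axes and at least $c/k$ from the other arcs in that half-plane.

By (R), these subsegments are at distance at least $c$ from the other half-planes when $\Lambda$ is large. All remaining segments between the points lie in $\mathbb H^2\times\{0\}$ or in $\{o_1\}\times\mathbb R$. Lemma D.1 therefore applies with $h=c/k$ and a constant $\ell$.

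Each of the $mk$ distances $|x_iy_j|$ can now be shortened independently by $\Delta=c/k^2$, with all other distances fixed. One flip has divergence at most $C\rho q\Delta^2\le Cc^2D/k^5\le1$ when $c$ is small. Since $mkq\ge cn^2$, (10) gives
$$\mathcal R_3\ge ck^{-4}\ge cD^{-4/5}.$$

**Dimension at least four.** Apply Theorem 4.4(i) with groups of sizes $m$ and $n-m$. Assign one bit to each pair across the groups, so that $N_*=m(n-m)$ and $q=1$. Take $\Delta$ to be a small constant. The divergence condition holds for every $\rho\le1$, and (10) gives $\mathcal R_d\ge c$. ∎
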